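# A SHORT PROOF OF THE FOREST EXPANSIONS FOR FEYNMAN–KAC PARTICLE MODELS

Claude

*Autonomous unpublished manuscript*

We give a short proof of the expansions in powers of $1/N$ obtained by Del Moral, Patras and Rubenthaler for discrete-time Feynman–Kac models with $N$ particles, multinomial selection and bounded positive potentials. It covers the exact forest expansion of the unnormalized tensor moments, at one or several times, and the expansion to every order of the law of a particle block. The main step factors multinomial sampling into pairwise operations that are affine in $1/N$. For a fixed time horizon and block size, the same argument bounds the remainder after $m$ terms by $(cm/N)^m$, with $c$ independent of $m$ and $N$. This replaces the remainder estimate printed in the original theorem, which fails for a two-state model.

## 0. Introduction

Consider a population of $N$ particles that move according to a Markov transition and are resampled, at each step, in proportion to a potential. Such systems are used to approximate the law of a particle conditioned on survival, or that of a signal conditioned on observations [5]. Resampling gives the particles common ancestors, so that they are biased and dependent. The problem is to describe this error at every order in $1/N$.

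Del Moral, Patras and Rubenthaler [7] solved it with two expansions. The tensor moments of the unnormalized particle measure are polynomials in $1/N$, with coefficients indexed by forests ([7], Theorem 1.5). The law of $q$ particles has an expansion to every order ([7], Theorem 4.12), whose coefficients come from a path-space version of the first result ([7], formula (4.2)). The present article proves these three formulas, with the same coefficients. One clause needs a correction: the remainder estimate at the end of Theorem 4.12 of [7] is false as printed (Proposition 3.1). We prove in its place an estimate that holds at all truncation orders simultaneously.

The existing arguments pass from sampling without replacement to sampling with replacement through a coalescence operator, in which all multiple collisions appear together. In [7], the expansion of this operator leads to colored forests, and the cancellations needed for the normalized law are obtained from their shapes. Del Moral, Kohn and Patras [6] extend the method to models with a frozen trajectory, using decorated forests. They obtain remainder bounds that are explicit in the order and, under a stability assumption, in the time horizon. They also note that the potentials need not be bounded away from zero. The coalescence operator is used again in the first-order analysis of [4]. For two particles it reduces to the toss of a coin with bias $1/N$, and the computation is then very short; see [2] and [3], Proposition 2.11.

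Our observation is that any number of particles can be treated almost as easily as two. If $b(1),\dots,b(d)$ are independent uniform labels in $\{1,\dots,N\}$, then the truncated labels
$$\min(b(1),1),\quad \min(b(2),2),\quad\dots,\quad \min(b(d),d)$$
have the same pattern of coincidences, in law. They are still independent, and the $j$th one equals $j$ except with probability $(j-1)/N$. The tensor moments therefore become products of operators affine in $1/N$, and each power of $1/N$ involves only two coordinates. Polynomiality, the cancellations and the remainder bounds can all be read from this product.

As a result, we need no restricted tensor measures or counting of map factorizations ([7], Section 2.1), no separate treatment of path space or study of the shapes of colored forests ([7], Sections 4.4 and 4.5), and no exact Taylor remainder ([7], Lemma 4.11). Forests serve only to collect equal terms in a sum. We keep from [7] the conditioning on successive generations, the telescoping decomposition of the total mass and the use of the binomial series. The enumeration of forests in [7] is a separate matter, which we neither use nor reprove.

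The factorization has close relatives. Letting an index copy a lower index is the principle of the lookdown construction of Donnelly and Kurtz [9], and the product (2.2) below resembles the factorization of Jucys in the symmetric group algebra [10]. In continuous time, an auxiliary system driven by independent pairwise clocks is used in [8], where cancellations are obtained by finding a particle that never interacts. The truncation makes that argument available, exactly, in discrete time. We know of no earlier use of (2.2) for these models.

Section 1 describes the models and states the expansions. Section 2 treats the unnormalized measures, and Section 3 the laws of particle blocks. Section 4 records two consequences.

*Notation.* We write $[d]=\{1,\dots,d\}$, and $[l]^{[d]}$ for the set of maps from $[d]$ to $[l]$. The *pattern* of a map $a$ is the partition of its domain into nonempty fibers, and $|a|$ is the number of these fibers. Falling factorials and Stirling numbers of the first kind are related by
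$$(N)_p=N(N-1)\cdots(N-p+1)=\sum_{l} s(p,l)N^l,\qquad (N)_0=s(0,0)=1.$$
Bold letters denote sequences indexed by $0\le t\le n$. For sequences of nonnegative integers, $\|\mathbf p\|=\sum_t p_t$, inequalities are componentwise, and $\mathbf p!$, $(\mathbf d)_{\mathbf p}$, $s(\mathbf p,\mathbf l)$ are products over $t$.

Test functions are bounded and measurable, with the supremum norm, and $\|\mu\|_{\rm TV}=\sup_{\|F\|\le1}|\mu(F)|$. An integral operator $K$ acts on measures by $(\mu K)(F)=\mu(KF)$. For $a\in[d]^{[d]}$ we set
$$D_aF(x_1,\dots,x_d)=F(x_{a(1)},\dots,x_{a(d)}),$$
so that $D_aD_{a'}=D_{a\circ a'}$.

## 1. Feynman–Kac models

### 1.1. *Definitions*

Let $(E_t)_{t\ge0}$ be measurable spaces, $\eta_0$ a probability measure on $E_0$, and $M_t$ a Markov transition from $E_{t-1}$ to $E_t$. Throughout, each potential $G_t:E_t\to(0,\infty)$ is measurable and bounded. The additional assumption $\inf G_t>0$ of [7] is not needed. We set
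$$Q_t(x,dy)=G_{t-1}(x)M_t(x,dy),\qquad \gamma_t=\eta_0Q_1\cdots Q_t,\qquad \eta_t=\gamma_t/\gamma_t(1).$$

### 1.2. *The particle system*

The particles $\xi_0^1,\dots,\xi_0^N$ are independent with law $\eta_0$. Write $\eta_t^N=N^{-1}\sum_i\delta_{\xi_t^i}$. Given the generations before time $t$, the particles $\xi_t^1,\dots,\xi_t^N$ are independent with law
$$\Phi_t(\eta_{t-1}^N)=\frac{\eta_{t-1}^NQ_t}{\eta_{t-1}^N(G_{t-1})}.$$
The unnormalized particle measure is $\gamma_t^N=\eta_t^N\prod_{s<t}\eta_s^N(G_s)$.

We fix a horizon $n\ge0$. For an integer $1\le q\le N$ and a nonzero sequence $\mathbf q=(q_0,\dots,q_n)$, the measures of interest are
$$\mathbb P^N_{n+1,q}=\operatorname{Law}(\xi_{n+1}^1,\dots,\xi_{n+1}^q),\qquad 
\mathbb Q^N_{\mathbf q}=\mathbb E\big[(\gamma_0^N)^{\otimes q_0}\otimes\cdots\otimes(\gamma_n^N)^{\otimes q_n}\big].$$
The second one is defined for every $N\ge1$.

### 1.3. *Statement of the expansions*

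Put $d_t=q_t+\cdots+q_n$, $d_{n+1}=0$ and $d=d_0$. The $d$ coordinates of $E_0^{q_0}\times\cdots\times E_n^{q_n}$ form $n+1$ blocks, and $t(j)$ denotes the block of coordinate $j$. We call $j$ *live at time* $t$ if $t(j)\ge t$. The live coordinates are thus the last $d_t$ ones. Let $\mathbf Q_t$ and $D_{t,a}$ act as $Q_t^{\otimes d_t}$ and $D_a$ on them, and as the identity on the others. For $\mathbf a=(a_0,\dots,a_n)$ with $a_t\in[d_t]^{[d_t]}$, set
$$\Delta^{\mathbf a}=\eta_0^{\otimes d}D_{0,a_0}\mathbf Q_1D_{1,a_1}\cdots\mathbf Q_nD_{n,a_n}.$$

**DEFINITION 1.1.** A *colored forest* $\mathbf f$ of type $\mathbf q$ is an orbit of such sequences under the relabelings
$$a_t\longmapsto\sigma_t\circ a_t\circ(\tau_t\oplus\sigma_{t+1})^{-1},\qquad 0\le t\le n.\tag{1.1}$$
Here $\sigma_t$ and $\tau_t$ are permutations of $[d_t]$ and $[q_t]$, and $\tau_t\oplus\sigma_{t+1}$ permutes separately the first $q_t$ and the last $d_{t+1}$ elements of $[d_t]$. We write $\#(\mathbf f)$ for the size of the orbit. For $\mathbf a\in\mathbf f$, and $F$ symmetric within each block, we put $|\mathbf f|=(|a_t|)_t$ and $\Delta^{\mathbf f}(F)=\Delta^{\mathbf a}(F)$.

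Graphically, $a_t$ assigns black parents to the $q_t$ white and $d_{t+1}$ black vertices of level $t+1$. We check in Section 2.2 that $\Delta^{\mathbf f}(F)$ is well defined.

**THEOREM 1.2.** *Let $L=\sum_t(d_t-1)_+$. There are signed measures $\partial^k\mathbb Q_{\mathbf q}$ such that, for all $N\ge d$,*
$$\mathbb Q^N_{\mathbf q}=\sum_{k=0}^{L}\frac1{N^k}\,\partial^k\mathbb Q_{\mathbf q},\qquad \partial^0\mathbb Q_{\mathbf q}=\gamma_0^{\otimes q_0}\otimes\cdots\otimes\gamma_n^{\otimes q_n}.$$
*If $F$ is symmetric within each block, then*
$$\partial^k\mathbb Q_{\mathbf q}(F)=\sum_{\substack{\mathbf r\le(\mathbf d-\mathbf 1)_+\\ \|\mathbf r\|=k}}\ \sum_{\mathbf f:\,|\mathbf f|\ge\mathbf d-\mathbf r}\frac{s(|\mathbf f|,\mathbf d-\mathbf r)\,\#(\mathbf f)}{(\mathbf d)_{|\mathbf f|}}\,\Delta^{\mathbf f}(F).\tag{1.2}$$

We set $\partial^k\mathbb Q_{\mathbf q}=0$ for $k>L$. This theorem is the path-space expansion (4.2) of [7]. When $\mathbf q=(0,\dots,0,q)$, we have $\mathbb Q^N_{\mathbf q}=\mathbb E[(\gamma_n^N)^{\otimes q}]$, $\mathbf d=(q,\dots,q)$ and $L=(q-1)(n+1)$, while (1.1) is the action of $n+2$ permutations of $[q]$. This case is exactly Theorem 1.5 of [7].

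To describe the normalized laws, let $F$ be a test function on $E_{n+1}^q$ and put
$$\overline G_t=\frac{\eta_t(G_t)-G_t}{\gamma_t(G_t)},\qquad \overline F=\frac{F-\eta_{n+1}^{\otimes q}(F)}{\gamma_{n+1}(1)^q}.$$
For a sequence $\mathbf p$, write $\mathbf p+q=(p_0,\dots,p_{n-1},p_n+q)$ and
$$\overline G^{\mathbf p}=\overline G_0^{\otimes p_0}\otimes\cdots\otimes\overline G_n^{\otimes p_n},\qquad 
H_{\mathbf p}F=\overline G^{\mathbf p}\otimes Q_{n+1}^{\otimes q}\overline F,\qquad 
w_{\mathbf p}=\frac{(q-1+\|\mathbf p\|)!}{(q-1)!\,\mathbf p!}.$$

**THEOREM 1.3.** *Fix $n\ge0$ and $q\ge1$. Define $\partial^0\mathbb P_{n+1,q}=\eta_{n+1}^{\otimes q}$ and*
$$\partial^k\mathbb P_{n+1,q}(F)=\sum_{\|\mathbf p\|<2k}w_{\mathbf p}\,\partial^k\mathbb Q_{\mathbf p+q}(H_{\mathbf p}F),\qquad k\ge1.\tag{1.3}$$
*There is a finite constant $c$, depending only on $n$, $q$ and the model, such that for all $m\ge1$ and $N\ge q$,*
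$$\Big\|\mathbb P^N_{n+1,q}-\sum_{0\le k<m}\frac1{N^k}\,\partial^k\mathbb P_{n+1,q}\Big\|_{\rm TV}\le\Big(\frac{cm}{N}\Big)^m.\tag{1.4}$$

In the terminology of [7], the sequence $\mathbb P^N_{n+1,q}$ is therefore differentiable to every order, with derivatives (1.3). These are the derivatives given in Theorem 4.12 of [7]. There the last block of $H_{\mathbf p}F$ is symmetrized. This changes nothing, because the measures $\mathbb Q^N_{\mathbf p+q}$, and hence their coefficients, are invariant under permutations within a block.

## 2. Expansions of the unnormalized measures

### 2.1. *A sampling formula*

For a finite positive measure $\nu\ne0$, let
$$\nu^N=\frac{\nu(1)}N\sum_{i=1}^N\delta_{X_i},\qquad X_1,\dots,X_N\text{ independent with law }\nu/\nu(1).$$
Let $e_{ij}$ be the map that sends $j$ to $i$ and fixes all other indices. The operator $D_{ij}:=D_{e_{ij}}$ replaces $x_j$ by $x_i$. We set
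$$J_j=\sum_{i<j}(D_{ij}-I).$$

**LEMMA 2.1.** *For $1\le d\le N$,*
$$\mathbb E\big[(\nu^N)^{\otimes d}\big]=\nu^{\otimes d}\sum_{a\in[d]^{[d]}}\frac{(N)_{|a|}}{N^d\,(d)_{|a|}}\,D_a,\tag{2.1}$$
*and also*
$$\mathbb E\big[(\nu^N)^{\otimes d}\big]=\nu^{\otimes d}\Big(I+\frac{J_d}N\Big)\cdots\Big(I+\frac{J_2}N\Big).\tag{2.2}$$

PROOF. By homogeneity we may take $\nu(1)=1$. The left-hand side is then the law of $(X_{b(1)},\dots,X_{b(d)})$, where $b$ is uniform on $[N]^{[d]}$ and independent of the $X_i$. Given $b$, the law of this vector depends only on the pattern of $b$. Consequently
$$\mathbb E\big[(\nu^N)^{\otimes d}\big]=\nu^{\otimes d}\,\mathbb E[D_A]$$
for every random map $A\in[d]^{[d]}$ whose pattern has the same law as that of $b$. We make two choices of $A$.

A partition with $p$ parts is the pattern of $(N)_p$ maps into $[N]$ and of $(d)_p$ maps into $[d]$. We may therefore give each $a$ the probability $(N)_{|a|}/(N^d(d)_{|a|})$, which proves (2.1).

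Next take $A(j)=\min(b(j),j)$. The values $A(1),\dots,A(j-1)$ are all less than $j$. Independently of them, $A(j)$ takes each value $i<j$ with probability $1/N$. So $j$ joins each existing fiber with probability $1/N$, and otherwise starts a new one. The pattern of $b$ grows by the same rule, so the two patterns have the same law. Since $A(j)\le j$ for all $j$, we have
$$A=e_{A(d),d}\circ\cdots\circ e_{A(2),2}.$$
Indeed, the index $j$ is moved only by its own factor. The factors are independent and $\mathbb E[D_{A(j),j}]=I+J_j/N$, which proves (2.2). $\square$

### 2.2. *Polynomial expansions*

PROOF OF THEOREM 1.2. Given the past, $\gamma_t^N$ is distributed as $\nu^N$ with $\nu=\gamma_{t-1}^NQ_t$, since this measure has mass $\gamma_t^N(1)$ and normalization $\Phi_t(\eta_{t-1}^N)$. For $t=0$ the same holds with $\nu=\eta_0$.

Let $C_t$ be either of the two operators of Lemma 2.1, acting on the $d_t$ coordinates live at time $t$, with $C_t=I$ if $d_t=0$. By the lemma, the random measures
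$$\Gamma_t=(\gamma_0^N)^{\otimes q_0}\otimes\cdots\otimes(\gamma_{t-1}^N)^{\otimes q_{t-1}}\otimes(\gamma_t^N)^{\otimes d_t}$$
satisfy $\mathbb E[\Gamma_0]=\eta_0^{\otimes d}C_0$ and $\mathbb E[\Gamma_t\mid\xi_0,\dots,\xi_{t-1}]=\Gamma_{t-1}\mathbf Q_tC_t$. Hence
$$\mathbb Q^N_{\mathbf q}=\mathbb E[\Gamma_n]=\eta_0^{\otimes d}C_0\mathbf Q_1C_1\cdots\mathbf Q_nC_n.\tag{2.3}$$
With the operators (2.2), this product has $L$ factors $I+J_j/N$. It is thus a polynomial in $1/N$ of degree at most $L$, with constant term $\eta_0^{\otimes d}\mathbf Q_1\cdots\mathbf Q_n=\bigotimes_t\gamma_t^{\otimes q_t}$. With the operators (2.1), the same polynomial reads
$$\sum_{\mathbf a}\prod_t\frac{(N)_{|a_t|}}{N^{d_t}(d_t)_{|a_t|}}\ \Delta^{\mathbf a}
=\sum_{\mathbf r\le(\mathbf d-\mathbf 1)_+}\frac1{N^{\|\mathbf r\|}}\sum_{\mathbf a:\,|\mathbf a|\ge\mathbf d-\mathbf r}\frac{s(|\mathbf a|,\mathbf d-\mathbf r)}{(\mathbf d)_{|\mathbf a|}}\,\Delta^{\mathbf a}.$$

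It remains to collect the terms by orbits. The relabeling (1.1) preserves $|a_t|$ and replaces $D_{a_t}$ by $D_{\sigma_t}D_{a_t}(D_{\tau_t^{-1}}\otimes D_{\sigma_{t+1}^{-1}})$. The operator $D_{\sigma_0}$ fixes $\eta_0^{\otimes d}$. For $t<n$, the operator $D_{\sigma_{t+1}^{-1}}$ commutes with $\mathbf Q_{t+1}$ and cancels $D_{\sigma_{t+1}}$. Finally $D_{\tau_t^{-1}}$ acts on coordinates that no later operator uses, and it fixes $F$. So $\Delta^{\mathbf a}(F)$ is constant on each orbit, and (1.2) follows. $\square$

From now on only the factors (2.2) are used. Put $g=\max(1,\|G_0\|,\dots,\|G_n\|)$.

**COROLLARY 2.2.** (a) *The measure $\partial^k\mathbb Q_{\mathbf q}$ is a finite sum of measures of the form*
$$\mu_S\otimes\bigotimes_{j\notin S}\gamma_{t(j)},$$
*where $S\subset[d]$ has at most $2k$ elements and $\mu_S$ is a signed measure in the coordinates of $S$.*

(b) *For all $m\ge1$ and $N\ge1$,*
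$$\Big\|\mathbb Q^N_{\mathbf q}-\sum_{k<m}\frac1{N^k}\,\partial^k\mathbb Q_{\mathbf q}\Big\|_{\rm TV}\le(2g)^{(n+1)d}\Big(\frac{2d}N\Big)^m.$$

PROOF. The coefficient of $N^{-k}$ in (2.3) is obtained by choosing $J_j$ in $k$ of the $L$ factors and $I$ in the others. It is thus a sum of terms in which $k$ operators $D_{ij}-I$ are inserted into $\eta_0^{\otimes d}\mathbf Q_1\cdots\mathbf Q_n$. For one such term, let $S$ be the union of the $k$ pairs $\{i,j\}$. A coordinate $j\notin S$ is acted on only by $Q_1,\dots,Q_{t(j)}$, so it contributes the tensor factor $\gamma_{t(j)}$. This proves (a).

Since $\|J_j\|\le2d$ and $\|\mathbf Q_t\|\le g^d$, the same description gives
$$\|\partial^k\mathbb Q_{\mathbf q}\|_{\rm TV}\le g^{nd}\binom Lk(2d)^k.$$
If $N\ge2d$, use this to bound the terms $k\ge m$ of the polynomial. If $N<2d$, use it to bound the terms $k<m$, and add $\|\mathbb Q^N_{\mathbf q}\|_{\rm TV}\le g^{nd}$. In both cases the total is at most $g^{nd}(1+2^L)(2d/N)^m$. As $L<(n+1)d$, this proves (b). $\square$

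## 3. Propagation of chaos at every order

### 3.1. *The normalized expansion*

PROOF OF THEOREM 1.3. Let $\|F\|\le1$. The constant $c$ may change from line to line, but does not depend on $m$, $N$ or $F$.

Put $Z_t=\gamma_t^N(1)/\gamma_t(1)$. Then $Z_0=1$ and $\gamma_t^N(\overline G_t)=Z_t-Z_{t+1}$, so that
$$u:=1-Z_{n+1}=\sum_{t=0}^n\gamma_t^N(\overline G_t),\qquad |u|\le c.\tag{3.1}$$
The random variable $W=\Phi_{n+1}(\eta_n^N)^{\otimes q}(F)-\eta_{n+1}^{\otimes q}(F)$ satisfies
$$|W|\le2,\qquad \mathbb E[W]=\mathbb P^N_{n+1,q}(F)-\eta_{n+1}^{\otimes q}(F),\qquad (1-u)^qW=(\gamma_n^N)^{\otimes q}(Q_{n+1}^{\otimes q}\overline F).$$
Consider the polynomial
$$T(x)=(1-x)^q\sum_{l<2m}\binom{q-1+l}{l}x^l.$$
We show that $\mathbb E[T(u)W]$ is close to $\mathbb E[W]$, and then expand it.

The sum in $T$ is the beginning of the series of $(1-x)^{-q}$, so $1-T(x)$ is divisible by $x^{2m}$. Its degree is less than $2m+q$, and the absolute values of its coefficients add up to at most $2^q\sum_{l<2m}2^{q-1+l}\le4^{q+m}$. Hence $|1-T(u)|\le c^mu^{2m}$. By (3.1) and the multinomial formula,
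$$\mathbb E[u^{2m}]=\sum_{\|\mathbf p\|=2m}\frac{(2m)!}{\mathbf p!}\,\mathbb Q^N_{\mathbf p}(\overline G^{\mathbf p}).$$
If $k<m$, each set $S$ in Corollary 2.2(a) misses one of the $2m$ coordinates. Since $\gamma_t(\overline G_t)=0$, we get $\partial^k\mathbb Q_{\mathbf p}(\overline G^{\mathbf p})=0$. The multinomial coefficients add up to $(n+1)^{2m}$, so Corollary 2.2(b), with $d=2m$, gives $\mathbb E[u^{2m}]\le(cm/N)^m$. Therefore
$$\big|\mathbb E[W]-\mathbb E[T(u)W]\big|\le(cm/N)^m.\tag{3.2}$$

The multinomial formula also gives
$$\mathbb E[T(u)W]=\sum_{\|\mathbf p\|<2m}w_{\mathbf p}\,\mathbb Q^N_{\mathbf p+q}(H_{\mathbf p}F).$$
In this sum $\|\mathbf p+q\|\le(q+2)m$ and $\|H_{\mathbf p}F\|\le c^m$, and the weights add up to $\sum_{l<2m}\binom{q-1+l}{l}(n+1)^l\le c^m$. By Corollary 2.2(b),
$$\Big|\mathbb E[T(u)W]-\sum_{k<m}\frac1{N^k}\sum_{\|\mathbf p\|<2m}w_{\mathbf p}\,\partial^k\mathbb Q_{\mathbf p+q}(H_{\mathbf p}F)\Big|\le(cm/N)^m.\tag{3.3}$$
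The terms with $\|\mathbf p\|\ge2k$ vanish, including all those with $k=0$. To see this, take a set $S$ from Corollary 2.2(a). Either $S$ misses a coordinate of $\overline G^{\mathbf p}$, which produces a factor $\gamma_t(\overline G_t)=0$, or it consists of exactly those coordinates, which produces the factor
$$\gamma_n^{\otimes q}(Q_{n+1}^{\otimes q}\overline F)=\gamma_{n+1}^{\otimes q}(\overline F)=0.$$
The remaining terms are those of (1.3), so (3.2) and (3.3) prove (1.4). $\square$

### 3.2. *Truncation at an order proportional to $N$*

Both theorems are now proved. This subsection only explains why (1.4) differs from the last clause of Theorem 4.12 in [7].

That clause keeps the terms $k<\lfloor(N-q)/2\rfloor$ and asserts that the remainder is $O(N^{-(N-q+1)/2})$. The argument in [7] estimates the remainder at a fixed order, with a constant that depends on that order. The conclusion fails when the order grows with $N$, even for potentials bounded away from zero.

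**PROPOSITION 3.1.** *Take $n=0$, $q=1$, $E_0=E_1=\{0,1\}$, $M_1=I$, $G_0(x)=1+x$ and $\eta_0(\{1\})=\theta$. For $F(x)=1/(1+x)$ and $N\ge3$, let*
$$R_N(\theta)=\mathbb P^N_{1,1}(F)-\sum_{0\le k<\lfloor(N-1)/2\rfloor}\frac1{N^k}\,\partial^k\mathbb P_{1,1}(F).$$
*Then $\sup_NN^{N/2}|R_N(\theta)|=\infty$ for Lebesgue-almost every $\theta\in[0,1]$.*

PROOF. Let $Y$ be the mean of the $N$ Bernoulli variables $\xi_0^i$. Then
$$\mathbb P^N_{1,1}(F)=\mathbb E\Big[\frac1{1+Y}\Big]=N\int_0^1x^{N-1}(1-\theta+\theta x)^N\,dx.$$
This is a polynomial of degree $N$ in $\theta$, with leading coefficient $(-1)^N/\binom{2N}N$ by the beta integral.

In the notation of Section 3.1, $u=(\theta-Y)/(1+\theta)$ and $(1-u)W=u/(1+\theta)$. So, by (1.3), $\partial^k\mathbb P_{1,1}(F)$ is the coefficient of $N^{-k}$ in
$$\sum_{l=0}^{2k}\frac{\mathbb E[(\theta-Y)^l]}{(1+\theta)^{l+1}}.$$
We have $\mathbb E[Y^j]=\mathbb E[\theta^{|b|}]$ with $b$ uniform on $[N]^{[j]}$. Hence $\mathbb E[(\theta-Y)^l]$ is a polynomial in $\theta$ and $1/N$, of degree at most $l$ in $\theta$. For $2k+1\le N$, it follows that $(1+\theta)^N\partial^k\mathbb P_{1,1}(F)$ is a polynomial in $\theta$ of degree less than $N$. Therefore
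$$(-1)^N\binom{2N}N(1+\theta)^NR_N(\theta)$$
is a monic polynomial of degree $2N$.

We use a theorem of Pólya (see [1]): the set of real points at which a monic polynomial of degree $r$ has modulus at most $\varepsilon$ has Lebesgue measure at most $4\varepsilon^{1/r}$. Fix an integer $K\ge1$. On the set of $\theta\in[0,1]$ such that $|R_N(\theta)|\le KN^{-N/2}$ for all $N\ge3$, our polynomial is bounded by $K8^NN^{-N/2}$. This set thus has measure at most $4\sqrt8\,K^{1/(2N)}N^{-1/4}$ for every $N\ge3$, and is null. Taking the union over $K$ finishes the proof. $\square$

## 4. Consequences

We close with two further results that the argument gives under the assumptions of Section 1.

- *Exponential accuracy.* Fix $n$ and $q$, and let $c$ be as in (1.4). For $N\ge\max(q,ec)$, truncation at $m=\lfloor N/(ec)\rfloor$ leaves a remainder of total variation norm at most $e^{-m}\le e^{1-N/(ec)}$.

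- *The Wick formula of [7] for tensor products.* Let $F=f_1\otimes\cdots\otimes f_d$, with $\gamma_{t(j)}(f_j)=0$ for all $j$. By Corollary 2.2(a), $\partial^k\mathbb Q_{\mathbf q}(F)=0$ for $k<d/2$. When $d$ is even and $k=d/2$, a term in the proof of that corollary can be nonzero only if its $k$ pairs partition $[d]$. Each such partition occurs once for each way of assigning to every pair a time at which both of its coordinates are live. The corresponding term factorizes over the pairs, and the $-I$ in $D_{ij}-I$ contributes zero. With $Q_{s,t}=Q_{s+1}\cdots Q_t$ and $Q_{t,t}=I$, we obtain
$$\partial^{d/2}\mathbb Q_{\mathbf q}(F)=\sum_{\pi}\ \prod_{\{i,j\}\in\pi}\ \sum_{s=0}^{\min(t(i),t(j))}\gamma_s(1)\,\gamma_s\big(Q_{s,t(i)}(f_i)\,Q_{s,t(j)}(f_j)\big),$$
where $\pi$ ranges over the partitions of $[d]$ into pairs.
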